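# Order-optimal loss functions and response scales for robust regression in one-parameter exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum density power divergence estimator depends on the scale of the response. This raises two questions: which scale is the best one, and how much could be gained with a completely different loss function. This paper answers them for regression in an arbitrary one-parameter exponential family. A loss function is assessed by the factor by which it can amplify a departure from the model in squared Hellinger distance, in the worst case over fixed designs and classes of regression functions. The smallest factor over all loss functions is proven to be $1+N$ up to absolute constants, where $N$ is the logarithmic length of the longest range in which the variance behaves like that of a Poisson variable with small mean. An explicit loss function attains this order. The density power divergence with respect to the upper envelope of the model, with tuning parameter in $(0,1]$, has a finite factor whenever some loss function does. When it is suitably tuned, its factor is at most of order $(1+N)^2$, and the exponent is sharp. If the likelihood of each single observation has infimum zero, no other scale improves on the envelope by more than an absolute constant. Finite sample oracle inequalities follow for Vapnik-Chervonenkis classes. In Rayleigh regression the envelope gives the logarithmic scale, and every other power scale has an infinite factor.

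## 1 Introduction

Many robust estimators for generalized linear models minimize a sum of losses, one for each observation. Examples are the bounded deviance estimators of Bianco and Yohai (1996) and Bianco et al. (2005), the estimators based on transformed responses of Valdora and Yohai (2014, 2026), and the minimum density power divergence (DPD) estimators of Basu et al. (1998) and Ghosh and Basu (2016). They are usually compared through influence functions and breakdown points. Roy et al. (2026) optimize the asymptotic variance under a breakdown constraint within a large family of divergences, for identically distributed data and a given dominating measure.

The starting point here is Martín (2026), who treats the scale of the response as a second tuning parameter of the DPD. For the power transformations of an exponential response, that paper shows that the logarithm alone avoids a loss of efficiency caused by the heterogeneity of the sample. It also finds that other powers have a smaller gross error sensitivity, so that neither criterion settles the choice. A scale is the same thing as a reference measure for the densities, and Eguchi (2024) leaves the choice of this measure in a general model as a subject for future research.

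Heterogeneity also affects robustness. If a loss function gives much more weight to some parts of a design than to others, a few outliers in the first parts can spoil the fit in the rest. A criterion which captures this effect comes from the theory of estimation by robust tests (Birgé, 2006; Baraud et al., 2017). It requires the squared Hellinger error of the fit to be at most a constant multiple of the squared Hellinger distance between the truth and the model. Baraud and Chen (2020) prove such an inequality, with absolute constants and an estimation term, in every one-parameter exponential family. Their $\rho$-estimators are defined by a minimax problem over pairs of regression functions, rather than by the minimization of a loss. As far as we know, the families in which a loss function can achieve the same have not been identified, nor has the best possible constant.

The main result, Theorem 3.1, determines the order of this constant in every one-parameter exponential family. The infimum is taken over all measurable loss functions, and the constant must hold for all fixed designs and all classes of regression functions. The answer is $1+N$, where $N$ can be read from the variance of the family. Thus a long range of Poisson-like rare events is an obstacle for every loss function, and it is the only obstacle.

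The remaining results concern the DPD with tuning parameter in $(0,1]$. The upper envelope of the model is proposed as its reference measure, which makes the estimator equivariant under transformations of the response. It is optimal among reference measures, up to an absolute factor, in dominated models with a measurable envelope in which the likelihood of each observation has infimum zero (Theorem 4.1). In one-parameter exponential families it has a finite constant whenever any loss function does, and after tuning it loses at most a square (Theorem 4.2 and Corollary 4.1). Tweedie models show that the square cannot be avoided. For fixed designs and finite $N$, both the optimal loss and the DPD satisfy the finite sample inequality of Baraud and Chen, with a constant which depends on the family (Theorem 5.1).

Section 2 sets out the model and the criterion. Section 3 deals with general loss functions and Section 4 with the DPD. Finite samples are treated in Section 5 and the usual regression models in Section 6. The Appendix contains the proofs.

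## 2 The model and the sensitivity of a loss function

Throughout, $C$ denotes a positive absolute constant, not always the same one, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. The integral of $f$ with respect to $Q$ is written $Qf$.

### 2.1 Regression in an exponential family

Let $\mu$ be a measure on $\mathbb R$ which is not concentrated at one point. Let $\Theta$ be any nonempty open interval on which $\kappa(\theta)=\log\int e^{\theta y}\mu(dy)$ is finite. The model for one response is

$$P_\theta(dy)=e^{\theta y-\kappa(\theta)}\mu(dy),\qquad \theta\in\Theta,$$

with mean $m_\theta=\kappa'(\theta)$ and variance $\kappa''(\theta)$. Any dispersion parameter is regarded as known. Half the deviance of an observation is

$$D_\theta(y)=\phi(y)-\theta y+\kappa(\theta),\qquad \phi(y)=\sup_{\theta\in\Theta}\{\theta y-\kappa(\theta)\}.$$

The function $\phi$ is finite $\mu$-almost everywhere, by (P1) in the Appendix. The sample space $\mathcal Y$ is a Borel set of full $\mu$-measure on which $\phi$ is finite. The probability measure

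$$\Pi_\theta(dy)=\frac{(y-m_\theta)^2}{\kappa''(\theta)}P_\theta(dy)$$

describes which values of the response carry the Fisher information.

The observations $Y_1,\dots,Y_n$ are independent, with arbitrary distributions $\mathbf Q=(Q_1,\dots,Q_n)$ on $\mathcal Y$. A regression model with fixed design is a set $\mathcal F\subset\Theta^n$. For a generalized linear model, $\mathcal F$ consists of the vectors $\boldsymbol\theta$ in which $\theta_i$ is a given monotone function of $\boldsymbol x_i^\top\boldsymbol\beta$.

### 2.2 Hellinger sensitivity

A *loss function* is any family $\rho=(\rho_\theta)_{\theta\in\Theta}$ of real measurable functions on $\mathcal Y$. No regularity in $\theta$ is assumed. The associated M-estimator minimizes $\sum_i\rho_{\theta_i}(Y_i)$ over $\mathcal F$, and the associated functional minimizes the expectation of this sum. Let

$$h^2(P,Q)=\frac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,\qquad h^2(\mathbf Q,\boldsymbol\theta)=\sum_{i=1}^nh^2(Q_i,P_{\theta_i}).$$

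The *Hellinger sensitivity* $\gamma(\rho)$ is the smallest $\gamma\ge1$ such that

$$\sum_{i=1}^nQ_i(\rho_{\theta_i'}-\rho_{\theta_i})\le0\quad\Longrightarrow\quad h^2(\mathbf Q,\boldsymbol\theta')\le\gamma\,h^2(\mathbf Q,\boldsymbol\theta) \tag{1}$$

for all $n$, $\mathbf Q$, $\boldsymbol\theta$ and $\boldsymbol\theta'$ for which the differences are integrable. It is infinite if there is no such number.

Hence, in every regression model, the error of the functional is at most $\gamma(\rho)$ times that of the best fit. In particular, if $k$ responses are arbitrary and the others follow the model, the error is at most $\gamma(\rho)k$, whatever the leverage of the outliers is. The criterion can be expressed in terms of a single observation.

**Proposition 2.1.** *In any model with at least two different distributions, and for $1\le\gamma<\infty$, it holds $\gamma(\rho)\le\gamma$ if and only if there is $a>0$ such that, for all $\theta$, $\theta'$ and $Q$,*

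$$a|\rho_{\theta'}-\rho_\theta|\le\gamma,\qquad a\,Q(\rho_{\theta'}-\rho_\theta)\ge h^2(Q,P_{\theta'})-\gamma\,h^2(Q,P_\theta). \tag{2}$$

### 2.3 The canonical scale

Let $f_\theta=dP_\theta/d\mu$ and $\lambda>0$. A *scale* is a measure $\nu=g\mu$, with $0<g<\infty$ on $\mathcal Y$, for which the integrals below are finite. The DPD loss of Basu et al. (1998) on this scale is

$$\rho^{\lambda,\nu}_\theta(y)=\frac1{1+\lambda}\int\Big(\frac{f_\theta}{g}\Big)^{1+\lambda}d\nu-\frac1\lambda\Big(\frac{f_\theta(y)}{g(y)}\Big)^{\lambda}.$$

Computing the usual DPD after a smooth monotone transformation $z(y)$ amounts to taking $\nu(dy)=|z'(y)|\,dy$. Constant multiples of $\nu$ give the same estimator.

The *canonical scale* is the upper envelope of the model,

$$\nu^*=\big(\sup_\theta f_\theta\big)\mu=e^{\phi}\mu .$$

This is the measure which Shtarkov (1987) normalizes for universal coding. Here it may have infinite mass. Since $dP_\theta/d\nu^*=e^{-D_\theta}$, the canonical DPD loss $\rho^\lambda=\rho^{\lambda,\nu^*}$ is

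$$\rho_\theta^\lambda(y)=\frac1{1+\lambda}P_\theta e^{-\lambda D_\theta}-\frac1\lambda e^{-\lambda D_\theta(y)}.$$

It involves only likelihood ratios, so that it is not affected by one-to-one transformations of the response. Its form, a bounded function of the deviance plus a consistency correction, is that of Bianco and Yohai (1996).

## 3 Optimal loss functions

### 3.1 The Poisson range

The *Poisson range* $N\in[0,\infty]$ of the family is the supremum of the numbers $\ell\ge0$ for which there are $\theta_0$, $b\ne0$ and $\eta>0$ such that, for every $t\in[0,\ell]$,

$$\theta_0+t/b\in\Theta,\qquad \eta e^t\le b^{-2}\kappa''(\theta_0+t/b)\le50\,\eta e^t\le1. \tag{3}$$

That is, along a segment of the family, the variance of $Y/b$ agrees up to a fixed factor with that of a Poisson variable whose mean is multiplied by $e^\ell$ and remains small. The value $50$ is chosen for convenience.

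### 3.2 Weighted deviance losses and the main result

For a measurable weight $w:\mathcal Y\times[0,\infty)\to[0,1]$, let

$$\rho^w_\theta(y)=\int_0^{D_\theta(y)}w(y,x)\,dx+\int\!\!\int_{D_\theta(z)}^\infty e^{-x}w(z,x)\,dx\,\nu^*(dz). \tag{4}$$

These are separable Bregman scores (Grünwald and Dawid, 2004) whose generator may depend on $y$. Up to terms which are free of $\theta$, the weight $w=1$ gives minus the log-likelihood and $w=e^{-\lambda x}$ gives $\rho^\lambda$.

A value $y$ is said to be *central at $\theta$* if it lies between the quartiles of $\Pi_\theta$, that is, $\Pi_\theta(Y\le y)\ge\frac14$ and $\Pi_\theta(Y\ge y)\ge\frac14$. Let

$$W(y)=\{0\}\cup\{D_\theta(y):y\text{ is central at }\theta\},\qquad w^\circ(y,x)=\exp\{-\tfrac12\operatorname{dist}(x,W(y))\},$$

and let $\rho^\circ$ be the loss (4) with weight $w^\circ$. An observation receives full weight at those values of its deviance at which it carries information. A weight concentrated on a window of distances was used for multivariate normal data by Rocke (1996).

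**Theorem 3.1.** *There is an absolute constant $C$ such that, for every one-parameter exponential family on an open interval $\Theta$,*

$$C^{-1}(1+N)\le\inf_\rho\gamma(\rho)\le\gamma(\rho^\circ)\le C(1+N),$$

*where the infimum is taken over all loss functions.*

The measure $\mu$ may be discrete, continuous or singular, and the family need not be steep.

## 4 Minimum density power divergence estimators

### 4.1 Choice of the scale

The comparison of scales does not need an exponential family. It uses the following condition, which says that every observation is an outlier for some values of the parameter.

- (C) $\ \inf_\theta f_\theta(y)=0$ for every $y\in\mathcal Y$.

**Theorem 4.1.** *Consider a model with at least two different distributions and densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$, the sample and parameter spaces being arbitrary. Assume that $\bar f=\sup_\theta f_\theta$ is measurable and positive and that (C) holds. Let $0<\lambda\le1$. If $\gamma(\rho^{\lambda,\nu})<\infty$ for a scale $\nu=g\mu$, then $\bar f/g$ is bounded and the scale $\nu^*=\bar f\mu$ satisfies*

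$$\gamma(\rho^{\lambda,\nu^*})\le114\,\gamma(\rho^{\lambda,\nu}).$$

### 4.2 Choice of the tuning parameter

For a one-parameter exponential family, the behaviour of the DPD is governed by the largest average of the half deviance under $\Pi_\theta$,

$$\Lambda=\sup_{\theta\in\Theta}\Pi_\theta D_\theta\in[0,\infty].$$

**Theorem 4.2.** *For every one-parameter exponential family and $0<\lambda\le1$, the following statements hold.*

a) $\gamma(\rho^\lambda)\le C\lambda^{-1}e^{\lambda\Lambda}$.

b) $C^{-1}(1+N)\le1+\Lambda\le2N(N+1)+30$.

c) *Under (C), every scale $\nu$ satisfies* $\gamma(\rho^{\lambda,\nu})\ge C^{-1}\lambda^{-1}e^{\lambda\Lambda/4}$.

**Corollary 4.1.** *In a one-parameter exponential family the following conditions are equivalent.*

i) *Some loss function has finite Hellinger sensitivity.*

ii) *The canonical DPD has finite Hellinger sensitivity for every $\lambda\in(0,1]$.*

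iii) $N<\infty$.

iv) $\Lambda<\infty$.

*When they hold, the choice $\lambda^*=1/(1+\Lambda)$ gives $\gamma(\rho^{\lambda^*})\le C\inf_\rho\gamma(\rho)^2$. If (C) also holds, then*

$$\inf_{\nu,\ 0<\lambda\le1}\gamma(\rho^{\lambda,\nu})\asymp\gamma(\rho^{\lambda^*})\asymp1+\Lambda .$$

*Remark 4.1.* The canonical scale also bounds the loss of efficiency due to heterogeneity. For a smooth regression model let $\boldsymbol z_i=\partial\theta_i/\partial\boldsymbol\beta$, and assume that the Fisher information $\boldsymbol I=\sum_i\kappa''(\theta_i)\boldsymbol z_i\boldsymbol z_i^\top$ is nonsingular. The estimating function of $\rho^\lambda$ is $(y-m_\theta)e^{-\lambda D_\theta(y)}$ minus its expectation. Since $e^{-\lambda D_\theta}\le1$, the matrices of the sandwich formula at the model satisfy

$$\boldsymbol K\preceq\boldsymbol J=\sum_i\kappa''(\theta_i)\,\Pi_{\theta_i}\big(e^{-\lambda D_{\theta_i}}\big)\,\boldsymbol z_i\boldsymbol z_i^\top .$$

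By the Jensen inequality, $\boldsymbol J^{-1}\boldsymbol K\boldsymbol J^{-1}\preceq\boldsymbol J^{-1}\preceq e^{\lambda\Lambda}\boldsymbol I^{-1}$ for every such design.

## 5 Finite sample behaviour

Regard $\mathcal F$ as a class of functions on $\{1,\dots,n\}$, and assume that it is VC-subgraph with dimension at most $V\ge1$ (van der Vaart and Wellner, 1996, Section 2.6). For a generalized linear model, $V$ is at most the number of coefficients plus one, for every design. Let $V_n=V\{1+\log_+(n/V)\}$.

**Theorem 5.1.** *Assume that $N<\infty$. Let either $\rho=\rho^\circ$ and $\Gamma=1+N$, or $\rho=\rho^\lambda$ and $\Gamma=\lambda^{-1}e^{\lambda\Lambda}$ with $0<\lambda\le1$. Let $\widehat{\boldsymbol\theta}\in\mathcal F$ be an estimator at which $\sum_i\rho_{\theta_i}(Y_i)$ exceeds its infimum over $\mathcal F$ by at most one. For all $\mathbf Q$ and $\zeta>0$, with probability at least $1-e^{-\zeta}$,*

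$$h^2(\mathbf Q,\widehat{\boldsymbol\theta})\le C\,\Gamma\Big\{\inf_{\boldsymbol\theta\in\mathcal F}h^2(\mathbf Q,\boldsymbol\theta)+V_n+\zeta\Big\}. \tag{5}$$

No bound on the covariates or on the coefficients is required. Theorem 1 of Baraud and Chen (2020) gives (5) with $\Gamma=1$ for $\rho$-estimators. For M-estimators the factor $1+N$ in front of the approximation term is necessary, as the next remark shows.

*Remark 5.1.* Let $1\le\gamma<\gamma(\rho)$, and take $\mathbf Q$, $\boldsymbol\theta$ and $\boldsymbol\theta'$ which violate (1). If $\rho$ depends on $\theta$, the sum in (1) can be made strictly negative, by replicating the design and adding one observation at a point where two losses differ. Replicate the resulting design indefinitely and take $\mathcal F=\{\boldsymbol\theta,\boldsymbol\theta'\}$. By the law of large numbers, $\boldsymbol\theta'$ is a minimizer with probability tending to one. This is also true if $\rho$ does not depend on $\theta$. Thus no inequality with leading constant $\gamma$ and remainder $o(n)$ can hold for all minimizers.

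## 6 Application to the usual regression models

**Proposition 6.1.**

a) *If the kurtosis of $P_\theta$ is at most $K$ for all $\theta$, then $\Lambda\le2\log(3K)$. In particular, $N$ and $\Lambda$ are bounded by an absolute constant when $\mu$ has a log-concave density.*

b) *Consider the Tweedie family with variance proportional to $m^p$, $p>1$, and means in $(0,\infty)$. Take $\mathcal Y=[0,\infty)$ for $p<2$ and $\mathcal Y=(0,\infty)$ otherwise, and let $q=p/(p-1)$. Then (C) holds and, for every value of the dispersion,*
$$1+N\asymp\sqrt q,\qquad1+\Lambda\asymp q.$$

c) *If $\mu$ is concentrated on the nonnegative integers and gives mass to $0$ and $1$, and $\Theta$ is unbounded below, then $N=\infty$. For the Poisson family with means in $(\delta,\infty)$, $0<\delta\le\frac12$, it holds $1+N\asymp1+\Lambda\asymp\log(1/\delta)$.*

Letting $p\downarrow1$ in b) shows that the square in Corollary 4.1 cannot be replaced by a smaller power. In these models $\rho^\circ$ improves by an unbounded factor on the DPD, whatever the scale and $\lambda\in(0,1]$ are.

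In Rayleigh regression the squared magnitude $T$ is exponential. Then $\nu^*(dt)=dt/(et)$, which is the logarithmic scale, and Theorem 4.2 gives $\gamma(\rho^\lambda)\asymp1/\lambda$ for $0<\lambda\le1$. For the response $T^c$ of Martín (2026), the ratio $\bar f/g$ is proportional to $t^{-c}$. By Theorem 4.1 the sensitivity is infinite for every $c\ne0$. Hence the smaller gross error sensitivity of the Rayleigh and exponential scales in a homogeneous sample does not carry over to arbitrary regression models.

The lower bound of Theorem 3.1 allows arbitrary classes $\mathcal F$. For binary responses the obstacle already appears with a straight line.

**Proposition 6.2.** *Let $\rho$ be a loss function for the Bernoulli family, $\Theta=\mathbb R$, such that $P_\theta(\rho_{\theta'}-\rho_\theta)>0$ for $\theta'\ne\theta$. Consider the logistic model $\theta_i(\boldsymbol\beta)=\beta_0+\beta_1x_i$. For every $\gamma\ge1$ there are a design with three distinct values and a true parameter $\boldsymbol\beta$ with the following property. When one suitable response is replaced by $1$, no $\boldsymbol\beta'$ with $\sum_ih^2(P_{\theta_i(\boldsymbol\beta)},P_{\theta_i(\boldsymbol\beta')})\le\gamma$ minimizes the expected loss.*

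## 7 Concluding remarks

In a one-parameter exponential family, the best Hellinger sensitivity of an M-estimator is determined by the Poisson range. Table 1 gives its order for the usual families.

**Table 1.** Order of the smallest Hellinger sensitivity, with known dispersion and $0<\lambda\le1$.

| Family | All loss functions | DPD on its best scale |
|:--|:-:|:-:|
| Normal (canonical scale $y$) | $1$ | $1$ |
| Gamma and squared Rayleigh ($\log y$) | $1$ | $1$ |
| Inverse Gaussian ($y^{-1/2}$) | $1$ | $1$ |
| Tweedie, $1<p<2$ | $(p-1)^{-1/2}$ | $(p-1)^{-1}$ |
| Poisson with means above $\delta\le\frac12$ | $\log(1/\delta)$ | $\log(1/\delta)$ |
| Unrestricted binomial, Poisson, negative binomial | $\infty$ | $\infty$ |

These results support computing the DPD on the canonical scale, with $\lambda$ of order $1/(1+\Lambda)$. For the families in the last row, a guarantee which is uniform over regression models needs a procedure of another kind, such as $\rho$-estimation.

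The absolute constants have not been optimized, and Theorem 5.1 refers to global minimizers, whose computation is not studied here. It remains to find the analogue of Theorem 3.1 for families with several parameters, and to decide whether its lower bound holds in every family when only linear predictors are allowed.

## Appendix: Proofs

Three preliminary facts are needed. Expectation under $P_\theta$ is also written $E_\theta$.

**(P1) The Chernoff bound.** For $y\ge m_\theta$, the supremum which defines $\phi(y)$ can be restricted to parameters not smaller than $\theta$. Hence $P_\theta(Y\ge y)\le e^{-D_\theta(y)}$, and similarly for the left tail. A tail probability evaluated at $Y$ is at most $s$ with probability at most $s$. Therefore

$$P_\theta(D_\theta>x)\le2e^{-x}. \tag{6}$$

**(P2) Normalization.** To *normalize at $\theta_0$ with unit $b\neq 0$* is to replace $Y$ by $(Y-m_{\theta_0})/b$, the parameter by $t=b(\theta-\theta_0)$, and $\mu$ by $P_{\theta_0}$. This does not change the deviances, the central values, $N$ or $\Lambda$. In a normalized family $\kappa(0)=m_0=0$. Write

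$$\sigma^2=\kappa''(0),\qquad L(t)=e^{\kappa(t)},\qquad G(t)=L''(t)=E_0[Y^2e^{tY}].$$

The function $G$ is log-convex. For $t\ge0$ the function $L$ is increasing, $L\ge1$, and

$$0\le m_t\le L'(t)=\int_0^tG(s)\,ds,\qquad\kappa''(t)=\frac{G(t)}{L(t)}-m_t^2. \tag{7}$$

**(P3) The divergence of a weighted loss.** By (4),

$$d(\theta,\theta'):=P_\theta(\rho^w_{\theta'}-\rho^w_\theta)=\int\!\!\int_{D_\theta(y)}^{D_{\theta'}(y)}\big(e^{-D_\theta(y)}-e^{-x}\big)w(y,x)\,dx\,\nu^*(dy). \tag{8}$$

The inner integral is oriented and is always nonnegative. Let

$$B=\sup_y\int_0^\infty w(y,x)\,dx,\qquad\alpha=\inf_\theta\int w(y,D_\theta(y))\,\Pi_\theta(dy).$$

A weight is *regular* if $w(y,0)=1$ and all the difference quotients of $x\mapsto\log w(y,x)$ lie in $[-1,\frac12]$. Then $w(y,x)\ge e^{-x}$ and $B\ge1$. Both $w^\circ$ and $e^{-\lambda x}$, $0<\lambda\le1$, are regular.

*Proof of Proposition 2.1.* Adding the inequalities (2) gives (1). Conversely, assume (1), and consider all the pairs

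$$u=Q(\rho_{\theta'}-\rho_\theta),\qquad v=h^2(Q,P_{\theta'})-\gamma h^2(Q,P_\theta)$$

for which the difference is integrable. In every finite sum of such pairs, if the first coordinate is nonpositive, so is the second one.

Take $P_\theta\ne P_{\theta'}$, and let $Q$ be $P_\theta$ conditioned on $|\rho_{\theta'}-\rho_\theta|\le k$. For large $k$ this gives $v>0$, and hence $u>0$. Interchanging $\theta$ and $\theta'$ gives a pair with $u<0$.

If $u_1>0>u_2$, take $k_1$ and $k_2$ copies of the two pairs, with $k_1/k_2$ increasing to $-u_2/u_1$. In the limit, $v_1/u_1\le v_2/u_2$. Thus $a=\sup_{u>0}v/u$ is positive and finite, and $v\le au$ for all pairs. Point masses $Q$ give $a|\rho_{\theta'}-\rho_\theta|\le\gamma$, so that integrability holds for every $Q$. $\square$

**Lemma A.1.** *Let $B<\infty$ and $F(y)=\int_{D_\theta(y)}^{D_{\theta'}(y)}w(y,x)\,dx$. Then $P_\theta F^2\le(2+B)\,d(\theta,\theta')$ and, for every $Q$,*

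$$Q(\rho^w_{\theta'}-\rho^w_\theta)\ge\tfrac12d(\theta,\theta')-(8+6B)\,h^2(Q,P_\theta). \tag{9}$$

*If $h^2(P_\theta,P_{\theta'})\le K\,d(\theta,\theta')$ for all $\theta,\theta'$, then $\gamma(\rho^w)\le2+(32+24B)K$. This holds in any model with $D_\theta=-\log(dP_\theta/d\nu^*)\in[0,\infty]$.*

*Proof.* Fix $y$ with $D=D_\theta(y)<\infty$. It holds $|1-e^{D-x}|\ge1-e^{-|x-D|}$, and the last function increases with $|x-D|$. Since $w\le1$, the inner integral of (8) is at least

$$e^{-D}\int_0^{|F|}(1-e^{-s})\,ds\ge e^{-D}\frac{F^2}{2+|F|},$$

where $e^{-s}\ge(2-s)/(2+s)$ has been used. As $|F|\le B$, the first statement follows.

Let $p$ and $q$ be densities of $P_\theta$ and $Q$ with respect to a common measure, and let $h=h(Q,P_\theta)$. From $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$,

$$|(Q-P_\theta)F|\le2h\sqrt{2(2+B)d}+2Bh^2\le\tfrac12d+(8+6B)h^2.$$

The left-hand side of (9) equals $d+(Q-P_\theta)F$, which proves (9). Finally, multiply (9) by $4K$, use $2h^2(P_\theta,P_{\theta'})\ge h^2(Q,P_{\theta'})-2h^2$, and add over the observations. $\square$

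**Lemma A.2.** *In a one-parameter exponential family, a regular weight satisfies $d(\theta_0,\theta_1)\ge\alpha\,h^2(P_{\theta_0},P_{\theta_1})/2000$ for all $\theta_0,\theta_1$. Consequently, $\gamma(\rho^w)\le CB/\alpha$.*

*Proof.* In this proof $D_t$ stands for the half deviance at $\theta_t=(1-t)\theta_0+t\theta_1$, and $h=h(P_{\theta_0},P_{\theta_1})>0$. Let $U=\min(D_0,D_1)$, $\Delta=|D_1-D_0|$, $\Delta'=\min(\Delta,1)$ and

$$\mathcal E=\int w(y,U)\,e^{-U}\Delta'^2\,d\nu^*.$$

Restrict the inner integral of (8) to $[U,U+\Delta']$. On this interval $w\ge w(y,U)/e$. The factor $|e^{-D_0}-e^{-x}|$ is at least $e^{-U-1}(x-U)$ if $D_0=U$, and at least $e^{-U-1}(U+\Delta'-x)$ otherwise. Hence $d\ge\mathcal E/(2e^2)\ge\mathcal E/15$, and it is enough to prove $\mathcal E\ge\alpha h^2/128$.

The function $(e^{-D_0/2}-e^{-D_1/2})^2$ is at most $e^{-U}\Delta'^2$ and has $\nu^*$-integral $2h^2$. By (6), its integral over $\{U>x\}$ is at most $4e^{-x}$. Thus $\mathcal E\ge e^{-x}(2h^2-4e^{-x})$, and the choice $e^{-x}=h^2/4$ gives

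$$\mathcal E\ge h^4/4. \tag{10}$$

This settles the case $h^2>\frac12$.

Assume now $h^2\le\frac12$. The function $\xi(t)=(1-t)\kappa(\theta_0)+t\kappa(\theta_1)-\kappa(\theta_t)$ is concave and vanishes at $0$ and $1$. Its value at $\frac12$ is $\xi_0=-\log(1-h^2)$. Therefore $h^2\le\xi_0\le\min(2h^2,\log2)$ and $0\le\xi\le2\xi_0$. Moreover,

$$D_t=(1-t)D_0+tD_1-\xi(t),\qquad\partial_tD_t=-(\theta_1-\theta_0)(y-m_{\theta_t}).$$

By the definition of $\alpha$ and since $w\le1$,

$$-\alpha\,\xi''(t)\le\int(\partial_tD_t)^2w(y,D_t)e^{-D_t}d\nu^*\le2\int\Delta^2w(y,D_t)e^{-D_t}d\nu^*+2\xi'(t)^2. \tag{11}$$

Integrate (11) against $\min(t,1-t)\,dt$ on $[0,1]$. The left-hand side gives $2\alpha\xi_0$. By concavity $\min(t,1-t)|\xi'(t)|\le\xi(t)$, so that the last term gives at most $2\int\xi|\xi'|\le8\xi_0^2$.

For the remaining term, consider $y$ with $D_0=U$, so that $D_t=U+t\Delta-\xi(t)$. The difference quotients of $\log(we^{-x})$ lie in $[-2,-\frac12]$, and hence

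$$w(y,D_t)e^{-D_t}\le e^{4\xi_0}e^{-t\Delta/2}\,w(y,U)e^{-U}.$$

Also $\int_0^1t\Delta^2e^{-t\Delta/2}dt\le4\Delta'^2$. The case $D_1=U$ is symmetric. Using (10),

$$\alpha h^2\le\alpha\xi_0\le4e^{4\xi_0}\mathcal E+4\xi_0^2\le64\mathcal E+16h^4\le128\mathcal E.$$

The last statement follows from Lemma A.1. $\square$

The next lemma shows that an informative value with a large deviance can only occur in a range of rare events.

**Lemma A.3.** *In a normalized family, let $x\ge0$ and $\Pi_0(Y\ge1)\ge e^{-x}$. Let $u\in\Theta$ satisfy $u\ge2$, $m_u<1$ and $D_u(1)\ge9+x$. Then, with $\varepsilon=4\cdot10^{-4}$,*

$$P_u(Y\ge1)\le\varepsilon,\qquad\sigma^2e^u\le\varepsilon,\qquad L(u)\le1+\varepsilon,$$

*and $G(t)\ge\sigma^2e^{t-x}$ for $0\le t\le u$.*

*Proof.* The last inequality follows from $E_0[Y^2;Y\ge1]\ge\sigma^2e^{-x}$. By (P1), $\pi=P_u(Y\ge1)\le e^{-9-x}$. Since $y^2e^u\le e^{uy}$ for $y\ge1$,

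$$\sigma^2e^u\le e^xE_0[e^{uY};Y\ge1]=e^xL(u)\pi\le e^{-9}L(u).$$

The function $(e^{uy}-1-uy)/y^2$ is increasing, so that it is at most $e^u$ for $y<1$. Hence

$$L(u)-1=E_0[e^{uY}-1-uY]\le\sigma^2e^u+L(u)\pi\le2e^{-9}L(u).$$

The three bounds follow because $3e^{-9}<\varepsilon$. $\square$

**Lemma A.4.** *For every $y$, the set $W(y)$ is contained in the union of $[0,11]$ and two intervals of length at most $N+2$.*

*Proof.* If $m_\theta=y$, then $D_\theta(y)=0$. By symmetry, it suffices to consider $\theta_1<\theta_2$ at which $y$ is central, with $m_{\theta_2}<y$ and $D_{\theta_2}(y)\ge11$, and to show that the two half deviances differ by at most $N+2$.

Normalize at $\theta_1$ with unit $y-m_{\theta_1}$. Then $y$ becomes $1$, $\theta_2$ becomes some $u>0$, and

$$0\le D_0(1)-D_u(1)=u-\kappa(u)\le u.$$

It will be shown that $u\le N$ if $u\ge2$. Lemma A.3 applies with $x=\log4$. Let $v=\sigma^2e^u\le\varepsilon$ and $S=E_uY^2$. Since $1$ is central at $u$,

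$$\kappa''(u)\le4E_u[(Y-m_u)^2;Y\le1]\le8E_u[Y^2;Y\le1]+8m_u^2\le8v+8m_u^2.$$

Since $z(e^{uz}-1)\le z^2e^u$ for $z<1$,

$$m_u=\frac{E_0[Y(e^{uY}-1)]}{L(u)}\le v+E_u[Y;Y\ge1]\le v+\sqrt{\varepsilon S}.$$

Therefore $S\le8v+9m_u^2\le8v+18v^2+18\varepsilon S$, which gives $G(u)=L(u)S\le9v$. By log-convexity and Lemma A.3,

$$\tfrac14\sigma^2e^t\le G(t)\le9\sigma^2e^t,\qquad0\le t\le u.$$

Then (7) gives $m_t^2\le81\varepsilon\sigma^2e^t$ and $\frac15\sigma^2e^t\le\kappa''(t)\le9\sigma^2e^t$. Thus (3) holds with $\ell=u$, $b=1$ and $\eta=\sigma^2/5$, because $50\eta e^u=10v\le1$. $\square$

*Proof of Theorem 3.1. Upper bound.* The map $\theta\mapsto\Pi_\theta$ is continuous in total variation. Hence the set of pairs $(y,\theta)$ with $y$ central at $\theta$ is closed in $\mathbb R\times\Theta$. The infimum of $|z+\theta y-\kappa(\theta)|$ over such $\theta$ in a compact interval is therefore lower semicontinuous in $(y,z)$. Exhausting $\Theta$ and taking $z=x-\phi(y)$ shows that $w^\circ$ is measurable.

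The central values have $\Pi_\theta$-probability at least $\frac12$, and $w^\circ(y,D_\theta(y))=1$ for them. Thus $\alpha\ge\frac12$. By Lemma A.4, $B\le13+2(N+6)$. Lemma A.2 gives $\gamma(\rho^\circ)\le C(1+N)$.

*Lower bound.* Let $\gamma=\gamma(\rho)<\infty$, and rescale $\rho$ so that (2) holds with $a=1$. Suppose that (3) holds, and let $k=\lfloor\ell/4\rfloor$. It must be shown that $k\le C\gamma$. Since $\gamma\ge1$, assume $k\ge10$.

Normalize at $\theta_0$ with unit $b$. Integrating (3) gives $m_t\le50\eta e^t\le1$ and $\kappa(t)\le1$ on $[0,\ell]$. By (7),

$$\eta e^t\le G(t)\le300\,\eta e^t,\qquad\sigma^2\le50\eta .$$

Let $A=\{y>\frac12\}$ and $\pi_j=E_0[e^{jY};A]$. For $0\le j\le2k$,

$$\pi_j\le4G(j)\le1200\,\eta e^j\le24e^{-2k}. \tag{12}$$

For the integers $j\in[k,2k]$, let $Q_j$ be the probability measure whose density with respect to $P_0$ is $e^{jy}$ on $A$ and a constant $c_j$ outside $A$. Thus $c_j=(1-\pi_j)/(1-\pi_0)\in[1-\pi_j,1]$.

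For $y\le\frac12$ it holds $|e^{jy/2}-1|\le\frac j2|y|e^{j/4}$. Hence the squared distance in $L^2(P_0)$ between $e^{jy/2}$ and $(dQ_j/dP_0)^{1/2}$ is at most $\frac12j^2e^{j/2}\sigma^2+2\pi_j^2$. Normalizing a vector at most doubles its distance to a unit vector. With (12), this gives

$$h^2(Q_j,P_j)\le Ce^{-k/4}\eta e^j. \tag{13}$$

On the other hand, for $k\le j<2k$,

$$h^2(Q_j,Q_{j+1})\ge\tfrac18E_0[Y^2e^{jY};A]\ge\tfrac18\{G(j)-\sigma^2e^{j/2}\}\ge\tfrac1{16}\eta e^j. \tag{14}$$

Apply (2) to $(Q,\theta,\theta')=(Q_j,j,j+1)$ and to $(Q_{j+1},j+1,j)$, and add the two inequalities. Use (13), (14) and $h^2(Q_j,P_{j+1})\ge\frac12h^2(Q_j,Q_{j+1})-h^2(Q_{j+1},P_{j+1})$. In terms of the signed measures $M_j=(Q_{j+1}-Q_j)/(\eta e^j)$, the result is

$$M_j(\rho_j-\rho_{j+1})\ge\tfrac1{32}-C\gamma e^{-k/4},\qquad k\le j<2k. \tag{15}$$

On $A$ the density of $M_j$ is $\eta^{-1}(e^y-1)e^{j(y-1)}$, which is positive and, for each $y$, monotone in $j$. By (12), $M_j(A)\le C$. Every linear combination $M$ of these measures has total mass zero and is proportional to $P_0$ outside $A$. Its total variation norm therefore satisfies $\|M\|\le2|M|(A)$. By monotonicity the sum of the absolute differences of the densities telescopes, and

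$$\|M_{2k-1}\|+\sum_{j=k+1}^{2k-1}\|M_j-M_{j-1}\|\le2M_k(A)+4M_{2k-1}(A)\le C.$$

The functions $r_j=\rho_j-\rho_k$ are bounded by $\gamma$ in absolute value, and $r_k=0$. Summation by parts gives

$$\sum_{j=k}^{2k-1}M_j(r_j-r_{j+1})=\sum_{j=k+1}^{2k-1}(M_j-M_{j-1})r_j-M_{2k-1}r_{2k}\le C\gamma.$$

Together with (15), $k/32\le C\gamma(1+ke^{-k/4})\le C\gamma$. $\square$

*Proof of Theorem 4.1.* Let $\gamma=\gamma(\rho^{\lambda,\nu})$ and take $a$ from Proposition 2.1. Write $F_\theta=(f_\theta/g)^\lambda$ and $A_\theta=P_\theta F_\theta<\infty$. The first inequality of (2) gives

$$\frac{F_\theta(y)-F_{\theta'}(y)}\lambda+\frac{A_{\theta'}-A_\theta}{1+\lambda}\le\frac\gamma a.$$

Dropping $A_{\theta'}\ge0$ and using (C), it follows that $F_\theta/\lambda\le\gamma/a+A_\theta/(1+\lambda)$. Integration with respect to $P_\theta$ gives $A_\theta\le\lambda(1+\lambda)\gamma/a$, and then the same bound holds for $F_\theta$. Hence $(\bar f/g)^\lambda\le2\lambda\gamma/a$.

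The divergence on the scale $\nu$ is

$$d_\nu(\theta,\theta')=P_\theta\big(\rho^{\lambda,\nu}_{\theta'}-\rho^{\lambda,\nu}_\theta\big)=\int g^{-\lambda}\Big\{\frac{f_{\theta'}^{1+\lambda}}{1+\lambda}-\frac{f_\theta f_{\theta'}^\lambda}\lambda+\frac{f_\theta^{1+\lambda}}{\lambda(1+\lambda)}\Big\}d\mu,$$

and the expression in braces is nonnegative. By (2) with $Q=P_\theta$,

$$h^2(P_\theta,P_{\theta'})\le a\,d_\nu(\theta,\theta')\le2\lambda\gamma\,d_{\nu^*}(\theta,\theta'). \tag{16}$$

Lemma A.1 with $B=1/\lambda$ and $K=2\lambda\gamma$ gives $\gamma(\rho^{\lambda,\nu^*})\le2+112\gamma\le114\gamma$. $\square$

**Lemma A.5.** *It holds $\Lambda\le2N(N+1)+29$. For $0<\lambda\le1$, the number $\alpha_\lambda=\inf_\theta\Pi_\theta e^{-\lambda D_\theta}$ satisfies*

$$e^{-\lambda\Lambda}\le\alpha_\lambda\le Ce^{-\lambda\Lambda/4}.$$

*Proof.* The lower bound for $\alpha_\lambda$ is the Jensen inequality. For $y\ne m_\theta$, let $\delta_\theta(y)$ be the $\Pi_\theta$-probability of the closed half-line which starts at $y$ and does not contain $m_\theta$. Let

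$$T=\sup\{D_\theta(y)+9\log\delta_\theta(y):\ \theta\in\Theta,\ y\in\mathcal Y,\ y\neq m_\theta,\ \delta_\theta(y)>0\}.$$

Since $\Pi_\theta(\delta_\theta\le s)\le2s$, the $\Pi_\theta$-mean of $-\log\delta_\theta$ is at most $1+\log2$. Thus $\Lambda\le T+16$, and there is nothing to prove if $T\le13$.

Otherwise, take any pair $(\theta,y)$ for which the expression in braces has a value $\tau\ge13$. It suffices to prove

$$\tau\le12+2N(N+1),\qquad\alpha_\lambda\le Ce^{-\lambda\tau/4}. \tag{17}$$

Normalize at $\theta$ with unit $y-m_\theta$. Put $x=-\log\delta_\theta(y)$ and $t_0=2x+1$. The function $t\mapsto D_t(1)$ is convex, with derivative $m_t-1$, infimum zero and value $\tau+9x$ at zero. Hence there is $u>0$ in $\Theta$ with $m_u<1$ and $D_u(1)=9+x$, and

$$u\ge D_0(1)-D_u(1)=\tau-9+8x\ge4t_0. \tag{18}$$

Lemma A.3 applies. The convex function $g=\log G$ satisfies $g(t)-g(0)\ge t-x$. Therefore $g'\ge\frac12$ on $[t_0,u]$, and $G\le G(t_0)$ on $[0,t_0]$. For $t_0\le t<u$, these facts and the convexity of $L$ give

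$$L'(t)\le(t_0+2)G(t)\le3t_0G(t),\qquad L'(t)\le\frac\varepsilon{u-t}. \tag{19}$$

Also $G(u-2)\le L'(u-1)\le\varepsilon$. The interval $I=[t_0,u-2t_0]$ has length at least $\tau-12$. On it, (7) and (19) give $m_t^2\le\frac32\varepsilon G(t)$, and thus

$$0.9\,G(t)\le\kappa''(t)\le G(t)\le\varepsilon,\qquad t\in I. \tag{20}$$

For the first inequality of (17), let $\ell>0$ solve $2\ell(\ell+1)=\tau-12$. Define recursively $b_k=g'(t_k)$ and $t_{k+1}=t_k+\ell/b_k$. As long as $b_{j+1}>(1+1/\ell)b_j$ for all $j<k$,

$$t_{k+1}-t_0\le2\ell\sum_{j\ge0}(1+1/\ell)^{-j}=\tau-12,$$

so that $t_{k+1}\in I$. Since $g'$ is bounded on $I$, there is a first $k$ with $b_{k+1}\le(1+1/\ell)b_k$. For this index,

$$s\le g(t_k+s/b_k)-g(t_k)\le s+1,\qquad0\le s\le\ell.$$

By (20), condition (3) holds at $t_k$ with $b=b_k$ and $\eta=0.9\,G(t_k)/b_k^2$, since $50\eta e^\ell\le180\varepsilon<1$. Hence $\ell\le N$.

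For the second inequality, take $t=u/2$, which belongs to $I$ by (18). Then $\sigma^2e^{t-x}\le G(t)\le\varepsilon e^{1-u/4}$, where the upper bound follows from $G(u-2)\le\varepsilon$ and $g'\ge\frac12$. By (18), (19) and (20),

$$\Pi_t(Y<\tfrac12)\le\frac{2\sigma^2e^{t/2}+2m_t^2}{0.9\,G(t)}\le C(e^x+t_0^2)e^{-u/4}\le Ce^{-\tau/4}.$$

For $z\ge\frac12$, it holds $D_t(z)\ge(u-t)z-\kappa(u)+\kappa(t)\ge u/4-1$. Therefore

$$\Pi_te^{-\lambda D_t}\le Ce^{-\tau/4}+e^{-\lambda(u/4-1)}\le Ce^{-\lambda\tau/4}.\qquad\square$$

*Proof of Theorem 4.2.* Part a) follows from Lemmas A.2 and A.5, with $B=1/\lambda$. The second inequality of b) is in Lemma A.5. When $\Lambda<\infty$, the first one follows from Theorem 3.1 and a) with $\lambda=1/(1+\Lambda)$.

For c), assume that $\gamma=\gamma(\rho^{\lambda,\nu})$ is finite, and take $\theta'=\theta+s$ in (16). As $s\to0$,

$$s^{-2}h^2(P_\theta,P_{\theta+s})\to\tfrac18\kappa''(\theta),\qquad s^{-2}d_{\nu^*}(\theta,\theta+s)\to\tfrac12\kappa''(\theta)\,\Pi_\theta e^{-\lambda D_\theta}.$$

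The second limit follows from (8) by dominated convergence, because the inner integral is at most $\frac12(D_{\theta'}-D_\theta)^2\max(e^{-D_\theta},e^{-D_{\theta'}})$ and $\Theta$ is open. Thus $1\le8\lambda\gamma\alpha_\lambda$, and Lemma A.5 gives c). $\square$

*Proof of Corollary 4.1.* Theorem 3.1 shows that i) implies iii). Theorem 4.2 shows that iii) implies iv) and that iv) implies ii), which contains i). Moreover,

$$\gamma(\rho^{\lambda^*})\le C(1+\Lambda)\le C(1+N)^2\le C\inf_\rho\gamma(\rho)^2.$$

The last statement follows from part c), since $\lambda^{-1}e^{\lambda\Lambda/4}\ge1+\Lambda/4$ for $\lambda\le1$. $\square$

*Proof of Theorem 5.1.* The proof is the usual localization argument, based on two known results. Consider a countable VC-subgraph class of dimension at most $V$, with values in $[-1,1]$. Let $X_1,\dots,X_n$ be independent, and assume $\sum_iEg^2(X_i)\le nv$ for all $g$ in the class, with $0<v\le1$. Let $Z^*=\sup_g|\sum_i\{g(X_i)-Eg(X_i)\}|$. By Theorem 2 of Baraud and Chen (2020),

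$$EZ^*\le C\big\{\sqrt{nvV\log(e/v)}+V\log(e/v)\big\}.$$

By the Talagrand inequality for independent variables (Klein and Rio, 2005), $Z^*\le C(EZ^*+\sqrt{nvx}+x)$ with probability at least $1-e^{-x}$.

Up to an additive constant, both losses have the form (4) with a regular weight and $B/\alpha\le C\Gamma$. Fix $\bar{\boldsymbol\theta}\in\mathcal F$ such that $H=h^2(\mathbf Q,\bar{\boldsymbol\theta})$ exceeds the infimum in (5) by at most one. Define

$$g_{\boldsymbol\theta}(i,y)=\frac1B\int_{D_{\bar\theta_i}(y)}^{D_{\theta_i}(y)}w(y,x)\,dx,\qquad r(\boldsymbol\theta)=H+\frac1B\sum_id(\bar\theta_i,\theta_i),$$

and let $Z(\boldsymbol\theta)$ be the centred sum of the variables $g_{\boldsymbol\theta}(i,Y_i)$. Both $r$ and $Z$ are continuous, so that it suffices to control them on a countable dense subset of $\mathcal F$.

It holds $|g_{\boldsymbol\theta}|\le1$. The inequality $q\le2p+2(\sqrt q-\sqrt p)^2$, Lemma A.1 and $B\ge1$ give $\sum_iEg_{\boldsymbol\theta}^2(i,Y_i)\le6r(\boldsymbol\theta)$.

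Since $D_\theta(y)$ is convex in $\theta$, the condition $g_{\boldsymbol\theta}(i,y)>t$ has the form "$\theta_i<a$ or $\theta_i>b$", with thresholds depending only on $(i,y,t)$. The subgraphs are therefore unions of sets from two classes of dimension at most $V$. By the Sauer lemma, the class $\{g_{\boldsymbol\theta}\}$ has dimension at most $CV$.

Apply the two results with $v=\min(1,6s/n)$ and $x=s/C_0$. If the absolute constant $C_0$ is large enough, then for $s\ge C_0V_n$,

$$P\Big(\sup_{r(\boldsymbol\theta)\le s}|Z(\boldsymbol\theta)|>s/8\Big)\le e^{-s/C_0}.$$

Take a union bound over $s=2^js_0$, $j\ge0$, with $s_0=C_0(V_n+\zeta)$. With probability at least $1-e^{-\zeta}$, it holds $|Z|\le r/4+s_0/8$ on the whole of $\mathcal F$. On this event, (9) and the definition of the estimator give

$$1\ge\frac1B\sum_i\big(\rho_{\hat\theta_i}-\rho_{\bar\theta_i}\big)(Y_i)\ge\frac{r(\widehat{\boldsymbol\theta})-H}2-14H-\frac{r(\widehat{\boldsymbol\theta})}4-\frac{s_0}8.$$

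Thus $r(\widehat{\boldsymbol\theta})\le58H+4+s_0/2$. By Lemma A.2 and the triangle inequality, $h^2(\mathbf Q,\widehat{\boldsymbol\theta})\le2H+4000(B/\alpha)\,r(\widehat{\boldsymbol\theta})$, which gives (5). $\square$

*Proof of Proposition 6.1.* a) By (6), $P_\theta e^{D_\theta/2}\le3$. The Jensen and Cauchy-Schwarz inequalities give $\exp(\Pi_\theta D_\theta/4)\le\Pi_\theta e^{D_\theta/4}\le\sqrt{3K}$. Exponential tilting preserves log-concavity, and the kurtosis of log-concave distributions is bounded by an absolute constant (Borell, 1974). The bound for $N$ follows from Theorem 4.2.

b) Here $\Theta=(-\infty,0)$ and $\kappa''(\theta)=a|\theta|^{-q}$ for some $a>0$, with $m_\theta=a|\theta|^{1-q}/(q-1)$. For $y>0$, $D_\theta(y)\to\infty$ as $\theta\to-\infty$. If $q>2$, then $D_\theta(0)\to\infty$ as $\theta\to0$. Hence (C) holds.

Suppose that (3) holds, and let $e^r\ge1$ be the ratio between the end points of the segment. Comparing the two end points gives $\ell\le qr+\log50$. Comparing them with the midpoint gives $q\log\cosh(r/2)\le\log50$. Since $q\ge1$, it follows that $r\le C/\sqrt q$. Thus $N\le C\sqrt q$, and $\Lambda\le Cq$ by Theorem 4.2.

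The lower bounds are trivial for $q\le2$. For $q>2$, take $b=q/|\theta_0|$. Then

$$b^{-2}\kappa''(\theta_0+t/b)=\eta(1-t/q)^{-q},\qquad\eta=a|\theta_0|^{2-q}/q^2.$$

This lies between $\eta e^t$ and $\eta e^{t+1/4}$ for $0\le t\le\sqrt q/2$, and $\eta\to0$ as $\theta_0\to-\infty$. Hence $N\ge\sqrt q/2$.

Finally, $D_\theta(y)\ge|\theta|y/2-\{\kappa(\theta/2)-\kappa(\theta)\}$, and the term in braces tends to zero as $\theta\to-\infty$. The mean of $\Pi_\theta$ is $m_\theta+\kappa'''(\theta)/\kappa''(\theta)\ge q/|\theta|$. Therefore $\Lambda\ge q/2$.

c) As $\theta\to-\infty$, $\kappa''(\theta)\sim e^\theta\mu\{1\}/\mu\{0\}$, so that (3) holds with $b=1$ for every $\ell$. In the restricted Poisson family the same choice gives $N\ge\log\{1/(50\delta)\}$. The kurtosis is at most $3+1/\delta$, and a) and Theorem 4.2 give the remaining bounds. $\square$

*Proof of Proposition 6.2.* Write $\psi(\theta)=\rho_\theta(1)$. For $\theta<\theta'$, let $A=\psi(\theta)-\psi(\theta')$ and $A'=\rho_{\theta'}(0)-\rho_\theta(0)$. The assumption, applied in both directions, gives $e^\theta A<A'<e^{\theta'}A$. Hence $\psi$ is strictly decreasing, and $P_\theta(\rho_{\theta'}-\rho_\theta)\le A'\le e^{\theta'}A$.

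For a positive integer $M$ let $\Omega=\psi(-2M)-\psi(0)>0$. There is an odd integer $\theta\in(-2M,0)$ such that $\psi(\theta-1)-\psi(\theta+1)\le\Omega/M$. Take $k$ observations at $x=0$, $k$ at $x=1$ and one at $x=4M$. Let $\boldsymbol\beta=(\theta,-1)$, and replace the last response by $1$.

If $t\le0$ and $|t'-t|\ge\frac14$, then $h^2(P_t,P_{t'})\ge e^t/C$. Choose $k=\lceil C\gamma e^{-\theta}\rceil$ with $C$ large enough. Every $\boldsymbol\beta'$ within the stated distance then has linear predictors within $\frac14$ of the true ones at $x=0$ and $x=1$. Thus $\beta_0'\le0$ and $\beta_1'\le-\frac12$, and its loss at the last observation is at least $\psi(-2M)$. Its expected loss at the other observations is at least that of $\boldsymbol\beta$.

The parameter $(\theta,1)$ has loss at most $\psi(0)$ at the last observation. At the other ones, its expected loss exceeds that of $\boldsymbol\beta$ by at most $ke^{\theta+1}\Omega/M\le C\gamma\Omega/M$. For $M>C\gamma$ this is smaller than $\Omega$, so that $(\theta,1)$ has a smaller expected loss than every such $\boldsymbol\beta'$. $\square$
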